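\documentclass[12pt,onecolumn,oneside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\osc}{osc}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Estimating the Rate-Distortion Function of a Gibbs Source:
A Computational Threshold at the Critical Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the rate-distortion function of a source can be estimated
efficiently when the source is easy to simulate. The sources are weakly
interacting binary Gibbs fields on arbitrary finite hypergraphs, and
distortion is measured by Hamming distance. For the class whose $r$-spin
interactions decay like $\theta^r$, in a precise summed sense, there is a
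sharp threshold at $D=(1-\theta)/2$. Up to this value the Shannon lower
bound is tight throughout the class, and the rate per site can be
approximated to any fixed accuracy in polynomial time. At every larger
distortion below $1/2$, approximation to within some positive constant is
NP-hard, however weak the interaction. The hard sources have interactions
of bounded order, with a bound that grows as the threshold is approached.
For pair interactions of bounded degree and small strength $b$, the
transition is located up to a constant factor, at $1-2D\asymp\sqrt b$.
Here hardness holds for ferromagnets of maximum degree ten with two
coupling values. We also show, with no complexity assumption, that in the
hard regime the rate-distortion function is not determined by the local
structure of the interaction.
\end{abstract}

\section{Introduction}

Consider a random configuration of $N$ binary spins with the
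{\bf Gibbs distribution}
\begin{equation}
P_J(x)\propto\exp\Big\{\sum_S J_S\,\chi_S(x)\Big\},
\qquad \chi_S(x):=\prod_{i\in S}x_i,\quad x\in\{-1,1\}^N,
\label{e:gibbs}
\end{equation}
where $S$ ranges over a given list of sets of sites. The normalizing
constant is seldom known. When the interaction $J$ is weak, however, Markov
chain Monte Carlo (MCMC) produces samples quickly, and the entropy per site
can be approximated in polynomial time. The limit of lossless compression
is therefore accessible for such sources.

The corresponding limit for lossy compression is the rate-distortion
function $R(P,D)$, which we normalize per site. Harrison and Kontoyiannis
\cite{HK} proved, under mild conditions, that it is consistently estimated
by the rate-distortion function of the empirical distribution. One of their
motivations was to find $R(P,D)$ for models that cannot be computed
explicitly but can be sampled by MCMC, and their theorems were formulated to
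cover the output of such a sampler. These theorems concern a fixed source.
With $n$ samples the plug-in estimate is at most $(\log n)/N$, so
exponentially many samples are needed to reach any positive rate. The
Blahut-Arimoto algorithm \cite{Blahut} likewise works on an alphabet of size
$2^N$. More recent estimators use neural networks or particle methods
\cite{YM}\cite{LHS}\cite{YENM}. The question studied here is whether
{\em any} method can turn a fast sampler into a fast estimator of $R(P,D)$.

At small distortions there is a classical route. Gray
\cite{Gray70}\cite{Gray71} showed that, for Markov sources, the Shannon
lower bound is tight up to a {\bf critical distortion}. Hajek and Berger
\cite{HB}, Newman \cite{Newman}, and Bassalygo and Dobrushin \cite{BD}
obtained analogous results for random fields. In that range the problem
reduces to finding the entropy. Beyond it, even the binary symmetric Markov
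chain is understood mainly through bounds \cite{Berger77}\cite{JW}.

Our two main results, Theorems~\ref{t:easy} and~\ref{t:hard}, show that
efficient estimation ends where this route ends. They concern classes of
weak interactions that decay exponentially in the number of spins involved.
Up to the critical distortion of the class, $R(P,D)$ has a polynomial-time
approximation scheme. Everywhere between the critical distortion and $1/2$,
it is NP-hard to approximate. The following two corollaries, both for
Hamming distortion, are easy to state.

\vskip 1ex
\begin{cor}\label{c:all}
For every $0<D<1/2$ and $\alpha>0$ there are an $\epsilon>0$ and a family of
Gibbs sources, with interaction sets of bounded size and
$\max_i\sum_{S\ni i}|S||J_S|\leq\alpha$, on which approximating $R(P,D)$ to
within $\epsilon$ is NP-hard. On the same family, $R(P,0)$ can be
approximated to any fixed accuracy in polynomial time.
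\end{cor}
\vskip 1ex

\begin{cor}\label{c:ising}
There are absolute constants $b_0,c'>0$ such that the following holds for
$0<b\leq b_0$ and $0\leq D<1/2$. Consider ferromagnetic Ising models with no
external field, maximum degree at most $10$, and couplings in $[0,b]$.
If $(1-2D)^2\geq 800b$, then $R(P,D)$ can be approximated to any fixed
accuracy in polynomial time. If $(1-2D)^2\leq 2b$, then approximating it to
within $c'(1-2D)^4$ is NP-hard.
\end{cor}
\vskip 1ex

Both are derived in Section~\ref{s:examples}. Section~\ref{s:further} gives
the consequence for estimators that use samples. It also shows that two
sources with the same local structure can have different rate-distortion
functions. The main proofs are in Section~\ref{s:proofs}.

The form of the threshold recalls the one for partition functions of
antiferromagnetic spin systems \cite{Weitz}\cite{Sly}\cite{SS}. There,
hardness accompanies a phase transition in the source. Our sources have no
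such transition, since they lie arbitrarily deep inside Dobrushin's
uniqueness region. The ferromagnets of Corollary~\ref{c:ising} even belong to
a class where sampling and approximate counting take polynomial time at all
temperatures \cite{JS}\cite{RW}. The difficulty also differs from that of
quantizer design \cite{GJW}, because $R(P,D)$ is the value of a convex
program.

The difficulty comes from the reproduction distribution. The Shannon lower
bound is tight when the source is the output of a binary symmetric channel
with crossover probability $D$. This channel multiplies pair correlations by
$(1-2D)^2$. Weak correlations in the source may therefore demand strong
correlations at the input, and deciding whether prescribed correlations are
realizable is NP-hard \cite{Pitowsky}. That fact alone does not prove our
results. An input with the right pair correlations may have very little
entropy, and then its output is nowhere near the source. We need prescribed
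correlations which are either far from realizable, or nearly realized by a
{\em finitely dependent} field. We obtain them by splitting each variable of
a hard system of equations into random shares, so that pair correlations
reveal almost nothing about the solution. The use of shares for this purpose
is borrowed from private circuits and zero-knowledge proofs
\cite{ISW}\cite{KPT}.

Three limitations should be kept in mind. The exact threshold is for a class
containing interactions of all orders; for pair interactions we find it only
up to a constant factor. The accuracy $\epsilon$ is independent of $N$, but
it is small. Finally, hardness is in the worst case over interaction graphs,
and no hardness is claimed for translation-invariant models on lattices.

\section{Main Results}\label{s:results}

The source and reproduction alphabets are both $\{-1,1\}^N$, and the
distortion $\rho(x,y)$ is the fraction of sites at which $x$ and $y$ differ.
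We write
\[
R(P,D):=\frac1N\inf\big\{I(X;Y)\;:\;X\sim P,\ E[\rho(X,Y)]\leq D\big\}.
\]
Logarithms are natural, $H(P)$ is entropy, $H(P\|P')$ is relative entropy,
and $h$ is the binary entropy function. Since $R(P,D)=0$ for $D\geq1/2$, we
take $D<1/2$. The Shannon lower bound says that the {\bf excess rate}
\begin{equation}
\Gamma(P,D):=R(P,D)-\frac{H(P)}{N}+h(D)
\label{e:excess}
\end{equation}
is nonnegative.

An {\bf interaction} $J$ is a list of distinct nonempty sets
$S\subseteq\{1,\dotsc,N\}$ with nonzero coefficients $J_S$, and it defines
the source \eqref{e:gibbs}. We put $J_S=0$ for sets not on the list. An
{\bf Ising model} is the case where all the sets are pairs; it is
ferromagnetic if the coefficients, or couplings, are positive. An algorithm
is given $N$ in unary and the list, with rational coefficients. The
distortion level and the accuracy are fixed in advance. We call a task
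NP-hard if a polynomial-time algorithm for it would imply
$\mathrm{P}=\mathrm{NP}$.

\subsection{Classes of Sources}

For $0<\theta\leq1$ let
\[
\|J\|_\theta:=\max_{S:\,J_S\neq0}\ \sum_{S':\,S'\cap S\neq\emptyset}
|S'|\,|J_{S'}|\,\theta^{-|S'|},
\]
and define
\[
\cG(\theta,\delta):=\{P_J:\|J\|_\theta\leq\delta\},
\qquad D_\theta:=\frac{1-\theta}{2}.
\]
The number of sites is arbitrary. The parameter $\delta$ controls the
overall strength of the interaction, and $\theta$ controls its decay with
the number of spins involved.

The Dobrushin influence of site $j$ on site $i$ is at most
$\sum_{S\ni i,j}|J_S|$, and the sum of these bounds over $j$ is at most
$\|J\|_1\leq\|J\|_\theta$. For fixed $\delta<1$, the single-site Gibbs
sampler therefore mixes in $O(N\log N)$ steps throughout
$\cG(\theta,\delta)$ \cite{BubleyDyer}.

\subsection{The Threshold}

We first treat the tractable side.

\vskip 1ex
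\begin{thm}\label{t:easy}
Let $0<\theta\leq1$, $0<\delta\leq1/20$ and $0\leq D\leq D_\theta$. Every
$P\in\cG(\theta,\delta)$ satisfies
\[ R(P,D)=\frac{H(P)}{N}-h(D). \]
For each fixed $\epsilon>0$, this quantity can be computed to within
$\epsilon$ in deterministic polynomial time.
\end{thm}
\vskip 1ex

The proof uses established methods: the connection between decompositions
and zero-free regions \cite{Newman}, and Barvinok's truncation of a Taylor
series \cite{Barvinok}. The value $D_\theta$ is what matters here, because
the next theorem shows that it cannot be improved.

\vskip 1ex
\begin{thm}\label{t:hard}
Let $0<\theta\leq1$, $\delta>0$ and $D_\theta<D<1/2$. There are an
$\epsilon>0$ and an integer $k$ such that approximating $R(P,D)$ to within
$\epsilon$ is NP-hard on $\cG(\theta,\delta)$. This remains true when all
coefficients are positive, all interaction sets have $2k$ elements, and each
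site lies in at most $10$ of them. Moreover, $\Gamma(P,D)\geq\epsilon$ for
some of these sources.
\end{thm}
\vskip 1ex

Thus, for $0<\delta\leq1/20$, the number $D_\theta$ is the largest distortion
below $1/2$ at which the Shannon lower bound is tight throughout
$\cG(\theta,\delta)$. Unless $\mathrm{P}=\mathrm{NP}$, it is also the largest
at which $R(P,D)$ has a polynomial-time approximation scheme.

Theorem~\ref{t:hard} follows from an unconditional statement, for which we
need two definitions. A {\bf sparse system} $\cL$ is a list of equations
$\prod_{j\in e}z_j=b_e$ in unknowns $z_j\in\{-1,1\}$, with $b_e\in\{-1,1\}$.
Each equation has two or three distinct unknowns, and each unknown appears in
one, two or three equations. Let $u(\cL)$ be the smallest fraction of
equations violated by any assignment.

The {\bf $k$-fold lift} $P^{(k)}$ of an Ising model $P$ on $\nu$ sites is
obtained by replacing each spin in the exponent of \eqref{e:gibbs} by the
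product of a group of $k$ new spins. It has $N=k\nu$ sites. The group
products have distribution $P$, and given these the configuration is uniform.
Hence $P^{(1)}=P$ and
\begin{equation}
H(P^{(k)})=H(P)+(k-1)\nu\log2.
\label{e:liftH}
\end{equation}

\vskip 1ex
\begin{thm}\label{t:gap}
There are absolute constants $c,\eta,C_1>0$ and $0<\mu_0\leq1/100$ with the
following property. Suppose that $m\in(0,1)$ and $k\geq1$ satisfy
\begin{equation}
\mu:=m^k\leq\mu_0,\qquad k\,(m+C_1\mu^2)^{k-1}\leq1.
\label{e:adm}
\end{equation}
Let $D=(1-m)/2$ and fix a rational $\beta\in[\mu^2-\mu^3,\mu^2]$. From any
sparse system $\cL$ one can construct, in polynomial time, an Ising model
$P_\cL$ with maximum degree at most $10$ and couplings in
$\{\beta/4,\beta/2\}$, such that
\begin{align*}
u(\cL)\leq\eta\quad&\Longrightarrow\quad
\Gamma(P_\cL^{(k)},D)\leq c\mu^4/k,\\
u(\cL)\geq1/100\quad&\Longrightarrow\quad
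\Gamma(P_\cL^{(k)},D)\geq 2c\mu^4/k.
\end{align*}
Consequently, approximating $R(P_\cL^{(k)},D)$ to within $c\mu^4/(5k)$ is
NP-hard.
\end{thm}
\vskip 1ex

Condition \eqref{e:adm} holds when $k=1$ and $m\leq\mu_0$. It also holds for
any fixed $m\in(0,1)$ once $k$ is large enough.

\section{Examples}\label{s:examples}

\subsection{Arbitrarily Small Distortion}

Take $\theta=1$ and $\delta=\min\{\alpha,1/20\}$, so that $D_\theta=0$.
Theorem~\ref{t:easy} covers $D=0$, and Theorem~\ref{t:hard} covers every
$D\in(0,1/2)$. Since $\sum_{S\ni i}|S||J_S|\leq\|J\|_1$, this proves
Corollary~\ref{c:all}.

\subsection{Ising Models}

Put $m=1-2D$. An Ising model with maximum degree $\Delta$ and couplings of
absolute value at most $b$ has $\|J\|_m\leq4\Delta b/m^2$. So
Theorem~\ref{t:easy} applies, with $\theta=m$, whenever $m^2\geq80\Delta b$.
In the other direction, let $b\leq b_0:=\mu_0^2/2$ and $m^2\leq2b$. Then
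Theorem~\ref{t:gap} applies with $k=1$, and its couplings are at most
$m^2/2\leq b$. This proves Corollary~\ref{c:ising}, with $c'=c/5$.

For comparison, the Ising model on a path with constant coupling $b$ is a
binary symmetric Markov chain. Gray's critical distortion for this source
\cite{Gray70} is given by $(1-2D)^2=1-e^{-4b}$, which is about $4b$ for
small $b$. Hardness on general graphs thus begins on the same scale.

\subsection{Positive Correlations That Force a Parity Check}\label{ex:star}

Suppose five random signs $Y_1,\dotsc,Y_4,Y_*$ satisfy $E[Y_iY_j]=0$ for
$i\neq j$ and $E[Y_*Y_i]=1/2$ for each $i$. Then
\[ E\big[(Y_1+Y_2+Y_3+Y_4-2Y_*)^2\big]=4-8+4=0. \]
The sum of the four signs is therefore $\pm2$, so $Y_1Y_2Y_3Y_4=-1$ with
probability 1. None of the prescribed correlations is negative. This is how
a weak ferromagnet imposes parity checks on its reproduction distribution.

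\section{Further Results}\label{s:further}

In this section, a {\bf hard class} means either the class in
Theorem~\ref{t:hard} or the class in the last sentence of
Corollary~\ref{c:ising}. In each case $D$ and $\epsilon$ are the
corresponding distortion and accuracy.

\subsection{Estimators Based on Samples}

\begin{cor}\label{c:samples}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time
estimator is within $\epsilon$ of $R(P,D)$ with probability at least $2/3$
for every $P$ in a hard class. This holds even if the estimator is given the
interaction and may request independent samples from $P$.
\end{cor}
\vskip 1ex

Indeed, the Gibbs sampler mixes rapidly for the sources in the reduction. It
can therefore simulate polynomially many independent samples in polynomial
time, with total variation error at most $1/100$. The estimator would then
solve an NP-hard problem with probability at least $2/3-1/100$.

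The obstacle is not a shortage of data. For the Ising models in
Theorem~\ref{t:gap}, equation \eqref{e:corr} below gives
$E[X_iX_j]=J_{\{i,j\}}+O(\beta^2)$. When $\beta$ is small, rounding the
empirical correlations of $O(\beta^{-2}\log N)$ samples to
$\{0,\beta/4,\beta/2\}$ recovers the source exactly with high probability.

\subsection{Failure of Locality}

Call two sites adjacent if they lie in a common interaction set. The ball of
radius $r$ around a site consists of the sites within distance $r$, together
with the interaction sets that they contain and their coefficients. Two
sources are {\bf $r$-locally isomorphic} if there is a bijection between
their sites under which corresponding rooted balls of radius $r$ are
isomorphic.

For sources in $\cG(1,1/20)$, such an isomorphism forces the entropies per
site to agree up to $2(r+1)2^{-r}$; see Section~\ref{s:local}. By
Theorem~\ref{t:easy}, the same is true of $R(P,D)$ on $\cG(\theta,1/20)$ when
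$D\leq D_\theta$. Beyond the threshold this fails.

\vskip 1ex
\begin{thm}\label{t:local}
For every $r$, each hard class contains two $r$-locally isomorphic sources
$P,P'$ with $R(P,D)-R(P',D)\geq\epsilon$.
\end{thm}
\vskip 1ex

In particular, $R(P,D)$ has no expansion in local terms that converges
uniformly over a hard class.

\section{Proofs}\label{s:proofs}

The letter $C$ denotes a positive absolute constant that may change from line
to line, and the constants in $O(\cdot)$ are also absolute. Let $U$ be the
uniform distribution. Let $W_m$ be the memoryless binary symmetric channel
with crossover probability $(1-m)/2$, and write $QW_m$ for its output
distribution when the input is $Y\sim Q$. Then
\begin{equation}
\frac{d(QW_m)}{dU}(x)=E\prod_i(1+mx_iY_i)
=\sum_T m^{|T|}\,E[\chi_T(Y)]\,\chi_T(x).
\label{e:fourier}
\end{equation}
Define
\[ G(P,m):=\inf_Q H(P\|QW_m). \]

For $0<D<1/2$, the standard dual formula \cite{Csiszar} is
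\[
NR(P,D)=\sup_{\lambda\leq0}\ \inf_Q
\Big[\lambda ND-E_{X\sim P}\log E_{Y\sim Q}\,e^{\lambda N\rho(X,Y)}\Big].
\]
Substitute $e^\lambda=D'/(1-D')$, where $D'=(1-m')/2$. The inner expectation
becomes $(QW_{m'})(X)/(1-D')^N$, and we obtain
\begin{equation}
N\,\Gamma(P,D)=\sup_{0\leq m'<1}
\Big[G(P,m')-N\,d\big(D\,\big\|\,\tfrac{1-m'}2\big)\Big],
\label{e:dual}
\end{equation}
where $d(\cdot\|\cdot)$ is binary relative entropy.

\subsection{A Bound for Sums over Subsets}

The next lemma is a form of Dobrushin's inductive criterion for polymer
models \cite{Dobrushin}\cite{ScottSokal}. We include a proof to fix the
constants. Given a finite graph on $V$ and a set $F\subseteq V$, write
$\bar F$ for $F$ together with its neighbors, and $\bar v$ for
$\overline{\{v\}}$.

\vskip 1ex
\begin{lem}\label{l:polymer}
Let $w$ be a complex function on the subsets of $V$ such that
$w(\emptyset)=1$ and $w(F)$ is the product of the values of $w$ on the
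connected components of $F$. Suppose that $|w(F)|\leq\prod_{v\in F}a_v$,
where $a_v\geq0$ and $\sum_{v'\in\bar v}a_{v'}\leq1/8$ for every $v$. Put
$\Xi_\Lambda:=\sum_{F\subseteq\Lambda}w(F)$. Then no $\Xi_\Lambda$ vanishes,
and
\[
\Big|\frac{\Xi_\Lambda}{\Xi_{\Lambda\setminus v}}-1\Big|\leq2a_v
\qquad\text{for all }v\in\Lambda\subseteq V.
\]
\end{lem}
\vskip 1ex

\begin{IEEEproof}
We use induction on $|\Lambda|$. Grouping the sets $F$ by their component
$\gamma$ containing $v$ gives
\begin{equation}
\frac{\Xi_\Lambda}{\Xi_{\Lambda\setminus v}}
=1+\sum_{\substack{\gamma\text{ connected}\\ v\in\gamma\subseteq\Lambda}}
w(\gamma)\,\frac{\Xi_{\Lambda\setminus\bar\gamma}}{\Xi_{\Lambda\setminus v}}.
\label{e:rec}
\end{equation}
Remove the remaining vertices of $\bar\gamma$ one at a time. The induction
hypothesis gives
\begin{equation}
\Big|\frac{\Xi_{\Lambda\setminus\bar\gamma}}{\Xi_{\Lambda\setminus v}}\Big|
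\leq\prod_{v'\in\gamma}\ \prod_{v''\in\bar{v'}}(1-2a_{v''})^{-1}
\leq(4/3)^{|\gamma|}.
\label{e:ratio}
\end{equation}
Let $t_v=4a_v/3$. Give each subtree of the graph the weight $\prod t_{v'}$,
taken over its vertices, and let $\tau_v^j$ be the total weight of the
subtrees rooted at $v$ of depth at most $j$. Then $\tau_v^0=t_v$ and
\[ \tau_v^{j+1}\leq t_v\prod_{v'\sim v}(1+\tau_{v'}^j). \]
Since $\sum_{v'\sim v}t_{v'}\leq1/6$ and $e^{1/4}<3/2$, induction on $j$
shows that $\tau_v^j\leq3t_v/2=2a_v$. Every connected set has a spanning
tree, so the sum in \eqref{e:rec} has modulus at most $2a_v\leq1/4$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:easy}}\label{s:easy}

Let $V$ be the list of interaction sets, with two sets adjacent when they
intersect. For $F\subseteq V$, let $\partial F$ be the set of sites lying in
an odd number of members of $F$. The density $dP/dU$ is a positive multiple
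of
\[
\prod_S\big(1+\chi_S\tanh J_S\big)
=\sum_{F\subseteq V}\chi_{\partial F}\prod_{S\in F}\tanh J_S.
\]
Put $m=1-2D\geq\theta$, and let $q(y)$ be the same multiple of
\[
\sum_{F\subseteq V}m^{-|\partial F|}\chi_{\partial F}(y)
\prod_{S\in F}\tanh J_S.
\]
Different components of $F$ involve disjoint sites, so the summand factors
over components. Also $|\partial F|\leq\sum_{S\in F}|S|$, so
Lemma~\ref{l:polymer} applies with $a_S=|J_S|\theta^{-|S|}$. All the ratios
in the lemma are real and at least $3/4$, hence $q>0$.

The functions $q$ and $dP/dU$ have the same constant Fourier coefficient.
Thus $q$ is the density of a probability distribution $Q$, and $QW_m=P$ by
\eqref{e:fourier}. The input and output of this channel have expected
distortion $D$ and mutual information $H(P)-Nh(D)$. The Shannon lower bound
is therefore attained.

It remains to compute the entropy. For complex $\zeta$,
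\[
Z(\zeta):=E_U\exp\Big\{\zeta\sum_SJ_S\chi_S\Big\}
=\prod_S\cosh(\zeta J_S)\sum_{F:\,\partial F=\emptyset}\
\prod_{S\in F}\tanh(\zeta J_S).
\]
If $|\zeta|\leq2$, then $|\zeta J_S|\leq1/10$, and Lemma~\ref{l:polymer}
applies with $a_S=5|J_S|/2$. Writing the last sum as a product of ratios
shows that $\phi=\log Z$ is analytic on this disc, with
$|\phi|\leq7\sum_S|J_S|\leq N$. Its Taylor coefficients therefore satisfy
$|\phi_j|\leq N2^{-j}$. Since $H(P)=N\log2+\phi(1)-\phi'(1)$,
\begin{equation}
\Big|H(P)-N\log2+\sum_{j=2}^r(j-1)\phi_j\Big|\leq N(r+1)2^{-r}.
\label{e:taylor}
\end{equation}
Here $j!\,\phi_j$ is the $j$th cumulant of $\sum_SJ_S\chi_S$ under $U$. For
fixed $r$, the first $r$ moments, and hence the first $r$ cumulants, are
computed in polynomial time by expanding the powers. This completes the
proof.

\subsection{Construction of the Source}\label{s:construct}

Fix a sparse system $\cL$ with $M$ equations, and write $u=u(\cL)$.

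\subsubsection{Parity checks}
For each unknown $z_j$, create a {\em block} of four sites, called shares.
For each equation with $b_e=-1$, create one further block, used by that
equation only. A {\em check} is a set $S$ of four sites, and a configuration
$y$ satisfies it if $\chi_S(y)=-1$. Each of the further blocks is declared to
be a check.

For each equation, list the shares of its unknowns block by block, followed
by its further block if it has one. Call the list $s_1,\dotsc,s_{2L}$. Here
$L$ is twice the number of blocks, so $L\in\{4,6,8\}$. Create $L$ new sites
$\ell_1,\dotsc,\ell_L$, called links, and the $L$ checks
\begin{equation}
\{\ell_t,\ s_{2t},\ s_{2t+1},\ \ell_{t+1}\},\qquad t=1,\dotsc,L,
\label{e:checks}
\end{equation}
where $\ell_{L+1}=\ell_1$ and $s_{2L+1}=s_1$. Let $\cH$ be the collection of
all checks.

Given any configuration, define $z_j$ to be the product of the spins in its
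block. Multiply together the checks \eqref{e:checks}. The links cancel and
$L$ is even, so an equation holds whenever all of its checks hold, including
the one on its further block. Hence
\begin{equation}
\text{every configuration violates at least $uM$ checks.}
\label{e:viol}
\end{equation}

\subsubsection{Couplings}
Add one more site $v_S$ for each check $S$. Define symmetric coefficients
$\kappa$ on pairs of distinct sites by
\[
\kappa(v_S,i)=\tfrac12\quad(i\in S),\qquad
\kappa(v_S,v_{S'})=\tfrac14|S\cap S'|,
\]
and $\kappa=0$ on all other pairs. The source $P_\cL$ is the Ising model with
couplings $\beta\kappa$.

Two distinct checks have at most two sites in common, so the nonzero
couplings are $\beta/4$ or $\beta/2$. A share of an unknown lies in at most
three checks. A link, or a share in a further block, lies in two. It follows
that the maximum degree is at most $10$. The number of sites $\nu$ satisfies
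$M\leq\nu\leq33M$.

\subsubsection{An inequality for all configurations}
Consider the homogeneous quadratic polynomial
\[
K(y):=\sum_{S\in\cH}\Big[8-\Big(\sum_{i\in S}y_i-2y_{v_S}\Big)^2\Big]
=\sum_{S\in\cH}\Big[4\sum_{i\in S}y_{v_S}y_i
-2\sum_{\{i,j\}\subset S}y_iy_j\Big].
\]
If $S$ is violated, then $\sum_{i\in S}y_i\in\{0,\pm4\}$, and the square is
at least $4$. By \eqref{e:viol},
\begin{equation}
\max_yK(y)\leq8|\cH|-4uM.
\label{e:maxK}
\end{equation}
On the other hand, replacing each monomial of $K$ by the corresponding value
of $\kappa$ gives exactly $8|\cH|$.

\subsubsection{A reproduction distribution}
Fix an assignment $z$ that violates exactly $uM$ equations. We generate a
random configuration $Y$ as follows, making all random choices independently.
\begin{itemize}
\item On the block of $z_j$, choose the spins uniformly subject to their
product being $z_j$. On each further block, do the same with product $-1$.
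\item In each equation, let the first link be a fair sign. Determine the other
links so that the checks \eqref{e:checks} hold for $t<L$. The last check then
holds if $z$ satisfies the equation. Otherwise it always fails, and we call it
{\em bad}.
\item If $S$ is not bad, put $Y_{v_S}=\frac12\sum_{i\in S}Y_i$, which is
$\pm1$. If $S$ is bad, let $Y_{v_S}$ be a new fair sign.
\end{itemize}

\vskip 1ex
\begin{lem}\label{l:Y}
The configuration $Y$ has the following properties.
\begin{enumerate}
\item[(a)] There is a graph on the sites, with degree bounded by an absolute
constant, such that the restrictions of $Y$ to the connected components of
any set of sites are independent.
\item[(b)] $E[Y_i]=0$ for every site $i$.
\item[(c)] For all but at most $11uM$ sites $i$, we have
$E[Y_iY_j]=\kappa(i,j)$ for every $j\neq i$.
\end{enumerate}
\end{lem}
\vskip 1ex

\begin{IEEEproof}
Each spin depends on boundedly many of the independent choices, and each
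choice affects boundedly many spins. Joining two sites when they depend on a
common choice gives (a).

We next show that the shares and links have mean zero and are pairwise
uncorrelated. The product over a nonempty proper subset of a block has mean
zero, which settles this for shares. Reversing the first link of an equation
reverses all its links and changes no other link or share. So any product of
shares and links that contains exactly one link of some equation has mean
zero. The only remaining case is two links $\ell_t,\ell_{t'}$ of the same
equation, with $t<t'$. Here
\[
Y_{\ell_t}Y_{\ell_{t'}}=\pm Y_{s_{2t}}Y_{s_{2t+1}}\dotsm Y_{s_{2t'-1}}.
\]
This product includes $s_{2t}$ and omits $s_{2t-1}$, and these two shares lie
in the same block. It therefore meets that block in a nonempty proper subset.
The blocks are independent, so its mean is zero.

Property (b) follows. By linearity, so does the identity in (c) for every
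pair that does not include $v_S$ with $S$ bad. A site $v_S$ with $S$ bad is
independent of all the others. There are $uM$ such sites, and each has at
most $10$ neighbors in the Ising model. This proves (c).
\end{IEEEproof}

\subsection{Distance to the Outputs of the Channel}

Write $P=P_\cL$, and assume $\beta\leq1/10$. We need two facts about $P$.

First, for every nonempty set $T$,
\begin{equation}
E_P[\chi_T]=J_T+O(\beta^2).
\label{e:corr}
\end{equation}
To see this, choose $i\in T$ and condition on the other spins:
\[
E_P[\chi_T]
=E_P\Big[\chi_{T\setminus i}\tanh\Big(\sum_jJ_{\{i,j\}}X_j\Big)\Big]
=\sum_jJ_{\{i,j\}}\,E_P[\chi_{T\triangle\{i,j\}}]+O(\beta^3).
\]
This shows that $E_P[\chi_T]=O(\beta)$ for every nonempty $T$. Substituting
that bound into the right side gives \eqref{e:corr}.

Second, let $\osc_i(\psi)$ be the largest change in a function $\psi$ caused
by reversing spin $i$. If an Ising model satisfies
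$\sum_j|J_{\{i,j\}}|\leq1/2$ for all $i$, then Gaussian concentration under
Dobrushin's condition \cite{Kulske} gives, for every $\psi$,
\[
\log E\,e^{\psi-E\psi}\leq C\sum_i\osc_i(\psi)^2.
\]
Apply this under $P$ to $\psi=\log(P'/P)$, where $P'$ is any strictly
positive distribution. Since $E_Pe^\psi=1$, we get
\begin{equation}
H(P\|P')\leq C\sum_i\osc_i\big(\log(P/P')\big)^2.
\label{e:KL}
\end{equation}
In particular, since $UW_\mu=U$, there is an absolute constant $C_0$ with
\begin{equation}
G(P,\mu)\leq H(P\|U)\leq C_0\nu\beta^2\qquad\text{for all }0\leq\mu<1.
\label{e:crude}
\end{equation}

\vskip 1ex
\begin{lem}\label{l:G}
If $\beta$ and $\mu$ are positive and smaller than a suitable absolute
constant, then
\[
\frac1C\Big(u\mu^2-C|\beta-\mu^2|-C\beta^2\Big)_+^2
\ \leq\ \frac{G(P,\mu)}{\nu}\ \leq\
C\Big(u\mu^4+(\beta-\mu^2)^2+\mu^6\Big).
\]
\end{lem}
\vskip 1ex

\begin{IEEEproof}
We begin with the lower bound. By \eqref{e:corr},
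$E_P[K]=8\beta|\cH|+O(\nu\beta^2)$. Together with \eqref{e:maxK}, this gives
\[
A:=E_P[K]-\mu^2\max_yK(y)
\geq\frac{4\nu}{33}\Big(u\mu^2-C|\beta-\mu^2|-C\beta^2\Big).
\]
Given an input $y$, the output spins of $W_\mu$ are independent, and the
conditional mean of $K$ is $\mu^2K(y)$. Reversing one spin changes $K$ by at
most an absolute constant. The bounded-differences inequality therefore
gives, for every $Q$ and every $t\geq0$,
\[ \log E_{QW_\mu}[e^{tK}]\leq t\mu^2\max_yK(y)+C\nu t^2. \]
The variational formula for relative entropy now yields
\[
H(P\|QW_\mu)\geq tE_P[K]-\log E_{QW_\mu}[e^{tK}]\geq tA-C\nu t^2.
\]
Optimizing over $t\geq0$ proves the lower bound.

For the upper bound, let $Q$ be the distribution of the configuration $Y$ in
Lemma~\ref{l:Y}, and let $g=d(QW_\mu)/dU$. Let $V$ be the set of sites, with
the graph from part (a) of that lemma, and let $\Delta$ be an absolute bound
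on the size of its closed neighborhoods. Fix $x$ and put
\[ w(T)=\mu^{|T|}E[\chi_T(Y)]\chi_T(x). \]
By \eqref{e:fourier}, $g(x)=\Xi_V$. If $\mu\leq1/(8\Delta)$, then
Lemma~\ref{l:polymer} applies with $a_v=\mu$.

Consider \eqref{e:rec} with $\Lambda=V$ and $v=i$. The singleton term
vanishes, by Lemma~\ref{l:Y}(b). For a pair $\gamma$, the ratio in
\eqref{e:rec} is a product of at most $2\Delta$ factors $1+O(\mu)$. There are
at most $(e\Delta)^t$ connected sets of size $t$ containing $i$. By
\eqref{e:ratio}, the sets of size at least three contribute at most
$\sum_{t\geq3}(4e\Delta\mu/3)^t=O(\mu^3)$. Finally, $E[Y_iY_j]=0$ for
distinct nonadjacent sites. Hence, uniformly in $x$,
\[
\log g(x)=\log\Xi_{V\setminus i}
+\mu^2x_i\sum_{j\neq i}E[Y_iY_j]\,x_j+O(\mu^3).
\]
The first term does not depend on $x_i$. The part of $\log P(x)$ that depends
on $x_i$ is $\beta x_i\sum_{j\neq i}\kappa(i,j)x_j$. Therefore
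\[
\osc_i\Big(\log\frac{P}{QW_\mu}\Big)
\leq2\sum_{j\neq i}\big|\beta\kappa(i,j)-\mu^2E[Y_iY_j]\big|+C\mu^3.
\]
The sum has boundedly many nonzero terms. By Lemma~\ref{l:Y}(c), the right
side is at most $C(|\beta-\mu^2|+\mu^3)$ at all but $11u\nu$ sites. At those
sites, it is larger than this bound by at most $C\mu^2$. Substituting in
\eqref{e:KL} proves the upper bound.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:gap}}

We first show that lifting only changes the parameter of the channel:
\begin{equation}
G(P^{(k)},m')=G\big(P,(m')^k\big),\qquad 0\leq m'<1.
\label{e:lift}
\end{equation}
Let $\pi$ map a configuration to its vector of group products. If $X$ is the
output of $W_{m'}$ with input $Y$, then $\pi(X)$ is the output of
$W_{(m')^k}$ with input $\pi(Y)$. Data processing gives ``$\geq$'' in
\eqref{e:lift}. Conversely, suppose $Q$ has density $q$ on $\nu$ sites, and
$QW_{(m')^k}$ has density $g$. By \eqref{e:fourier}, the input with density
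$q\circ\pi$ has output density $g\circ\pi$ under $W_{m'}$. The density of
$P^{(k)}$ is $(dP/dU)\circ\pi$, and $\pi$ maps the uniform distribution to the
uniform distribution. The two relative entropies are therefore equal, which
gives ``$\leq$''.

Suppose that $u\geq1/100$. Take $m'=m$ in \eqref{e:dual}, and recall that
$|\beta-\mu^2|\leq\mu^3$. If $\mu_0$ is small enough, Lemma~\ref{l:G} gives
\[
k\nu\,\Gamma(P^{(k)},D)\geq G(P,\mu)
\geq\frac\nu C\Big(\frac{\mu^2}{200}\Big)^2=:2c\nu\mu^4.
\]
This defines $c$ and proves the second implication.

For the first implication we must bound every term in \eqref{e:dual}. Put
$C_1=\sqrt{2C_0}$. Pinsker's inequality gives
$d(D\|(1-m')/2)\geq(m-m')^2/2$. By \eqref{e:crude} and \eqref{e:lift}, the
terms with $|m'-m|\geq C_1\mu^2$ are at most zero. For the other terms, let
$\mu'=(m')^k$. The mean value theorem and \eqref{e:adm} give
$|\mu'-\mu|\leq C_1\mu^2$. For small $\mu_0$, it follows that
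$\mu/2\leq\mu'\leq2\mu$ and $|\beta-(\mu')^2|\leq C\mu^3$. Applying the upper
bound of Lemma~\ref{l:G} at $\mu'$, we find
\[ \Gamma(P^{(k)},D)\leq C(u+\mu^2)\,\mu^4/k. \]
Choose $\eta$, and decrease $\mu_0$, so that $C(\eta+\mu_0^2)\leq c$. This
proves the first implication.

For hardness we use a theorem of Berman and Karpinski \cite{BK}, which builds
on work of H{\aa}stad \cite{Hastad}. It concerns linear systems modulo two with
$60t$ equations in two unknowns and $2t$ equations in three unknowns, in which
every unknown occurs exactly three times. For every $\xi\in(0,1/2)$, it is
NP-hard to distinguish systems where some assignment violates at most $\xi t$
equations from those where every assignment violates at least $(1-\xi)t$. In
particular, it is NP-hard to distinguish sparse systems with $u\leq\eta$ from
those with $u\geq1/100$.

Suppose that $R(P^{(k)},D)$ can be approximated to within
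$\epsilon=c\mu^4/(5k)$. The Ising model $P$ has $\|J\|_1\leq19\beta\leq1/20$.
By Theorem~\ref{t:easy} and \eqref{e:liftH}, we can compute $H(P^{(k)})/N$ to
within $\epsilon$ in polynomial time. The number $h(D)$ is a fixed constant.
Thus \eqref{e:excess} determines $\Gamma(P^{(k)},D)$ to within $2\epsilon$.
The two cases are separated by $5\epsilon$, so they can be distinguished.
This completes the proof.

\subsection{Proof of Theorem~\ref{t:hard}}

Put $m=1-2D$, so that $0<m<\theta$. In $P_\cL^{(k)}$, every interaction set
has $2k$ elements and a positive coefficient at most $m^{2k}/2$. Each site
lies in at most $10$ of the sets. Each set meets at most $19$ of them,
including itself. Therefore
\[ \|J\|_\theta\leq19k\,(m/\theta)^{2k}. \]
Choose $k$ so large that this is at most $\delta$ and \eqref{e:adm} holds. The
choice does not depend on $\cL$. All the sources $P_\cL^{(k)}$ then lie in
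$\cG(\theta,\delta)$, and Theorem~\ref{t:gap} gives both assertions with
$\epsilon=cm^{4k}/(5k)$.

\subsection{Proof of Theorem~\ref{t:local}}\label{s:local}

We first check that entropy is local. The coefficient $\phi_j$ of
Section~\ref{s:easy} is a weighted sum of joint cumulants of
$\chi_{S_1},\dotsc,\chi_{S_j}$ under $U$. Such a cumulant vanishes unless the
sets form a connected family. Divide each term equally among the sites of
$S_1$. This expresses $\phi_j$ as a sum, over the sites, of a function of the
ball of radius $j$. By \eqref{e:taylor}, two $r$-locally isomorphic sources in
$\cG(1,1/20)$ have entropies per site within $2(r+1)2^{-r}$ of each other.

Now let $m,k,\beta$ be the parameters used for the hard class, so that
$\epsilon=c\mu^4/(5k)$. We may assume that $2(r+1)2^{-r}\leq\epsilon$, since
the statement becomes stronger as $r$ increases.

Morgenstern \cite{Morgenstern} constructed cubic graphs of arbitrarily large
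girth whose adjacency eigenvalues are all at least $-2\sqrt2$. In such a
graph, every cut contains at most a fraction $1/2+\sqrt2/3<0.98$ of the edges.
Take one of these graphs and orient its edges arbitrarily. Let $\cL$ consist
of the equations $z_iz_j=-1$ on the edges of two disjoint copies of the graph.
Let $\cL'$ consist of the same equations on its bipartite double cover. In
both systems, order the unknowns of each equation by the inherited
orientation. Then $u(\cL)\geq1/100$ and $u(\cL')=0$.

In Section~\ref{s:construct}, each site is attached to a vertex or an edge of
the underlying graph, and interacting sites are attached to objects that share
a vertex. A ball of radius $r$ in the source is therefore determined by a ball
of radius $r+2$ in the oriented graph. If the girth exceeds $2r+5$, then in
both double covers these balls project isomorphically onto the corresponding
balls of the original graph. So $P_\cL$ and $P_{\cL'}$ are $r$-locally
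isomorphic, and so are their lifts.

By the first paragraph and \eqref{e:liftH}, the entropies per site of the two
lifts differ by at most $\epsilon$. By Theorem~\ref{t:gap}, their excess rates
differ by at least $5\epsilon$. Hence
\[ R(P_\cL^{(k)},D)-R(P_{\cL'}^{(k)},D)\geq4\epsilon, \]
which proves the theorem.

\end{document}
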